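# Matching Bounds for Deterministic Large-Scale Convex Minimization under a Small Lower Bound on the LBFGS-Type Weights

Claude

*Autonomous unpublished manuscript*

**Abstract** The LBFGS-type algorithms of Qian, Shi, Liu and Shi multiply one term of the BFGS update by a weight computed from function values, and truncate this weight at 0.01. They converge R-linearly under two-sided Hessian bounds, which keep the weights away from zero. We determine how fast one can converge when only this last property is retained. Consider the $C^1$ strictly convex functions on $R^n$ whose weights are at least $a$ for every pair of points. For $0<a\le 0.01$ and $n\ge n_0(a)$, the best R-linear factor per evaluation that a deterministic first-order method can guarantee is $\exp(-\Theta(a\ln n/n))$, with absolute constants. The lower bound covers the LBFGS-type algorithms with any memory and any deterministic line search. The upper bound is attained by a full-memory variable metric algorithm.

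**Keywords** unconstrained optimization, weak secant equation, Bregman distance, lower bound, linear convergence

**Mathematics Subject Classification** 90C25, 90C60, 65K05

## 0 Introduction

The problem studied here is
$$\min_{x\in R^n}f(x),\tag{1}$$
where $f$ is continuously differentiable and strictly convex, and $n$ is large. Put $s_k=x_{k+1}-x_k$, $y_k=\nabla f(x_{k+1})-\nabla f(x_k)$ and
$$D_f(y,x)=f(y)-f(x)-\nabla f(x)^{\mathrm T}(y-x).$$
Qian, Shi, Liu and Shi [1] combine the weak secant equation of Yuan [2] with a second one. They obtain limited memory versions of the update
$$B_{k+1}=B_k-\frac{B_ks_ks_k^{\mathrm T}B_k}{s_k^{\mathrm T}B_ks_k}+t_k\frac{y_ky_k^{\mathrm T}}{s_k^{\mathrm T}y_k},\qquad
t_k=\frac{2\gamma D_f(x_k,x_{k+1})+2(1-\gamma)D_f(x_{k+1},x_k)}{s_k^{\mathrm T}y_k},$$
with $0\le\gamma\le1$. The choice $\gamma=1/2$ gives LBFGS [3]. Assuming $M_1I\preceq\nabla^2f\preceq M_2I$, they show that $M_1/M_2\le t_k\le M_2/M_1$ and prove R-linear convergence. For other functions they truncate $t_k$ to $[0.01,100]$.

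This raises a question: which linear rate is possible on the functions for which truncation is never needed?

Call a convex $C^1$ function $\phi$ *$K$-balanced* if $D_\phi(y,x)\le KD_\phi(x,y)$ for all $x,y$. Let $\mathcal F_a$ be the class of strictly convex, $(2-a)/a$-balanced functions on $R^n$. The two Bregman distances in $t_k$ add up to $s_k^{\mathrm T}y_k$. Hence $f\in\mathcal F_a$ exactly when the weight is at least $a$ for every $\gamma\in[0,1]$ and every pair of distinct points.

The class is affine invariant and imposes no Hessian bounds. For example, it contains $\|Ax-b\|_r^r$ when $A$ is injective and $1/(1-a)\le r\le1/a$. The best value of $1/K$ is the symmetry coefficient of [4], studied for powers of norms in [5]. Its positivity is closely related to the engulfing property in Monge–Ampère theory [6].

A *deterministic first-order method* chooses each point at which it evaluates $f$ and $\nabla f$ from the previous answers. Let $e_k$ be the smallest value of $f-f^*$ among its first $k$ evaluations.

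For general convex functions, the center of gravity method has the factor $\exp(-\Theta(1/n))$, which is optimal [7]. Bounds in finite dimension for Lipschitz, smooth and strongly convex functions are given in [7–9]. These results leave a wide gap for $\mathcal F_a$. All functions of condition number $Q$ belong to $\mathcal F_a$ only if $\sqrt Q=O(1/a)$, so the strongly convex theory forces only about $1/a$ evaluations per digit. Recent global estimates for BFGS [10,11] assume a Lipschitz gradient and do not cover $\mathcal F_a$.

We close the gap for $0<a\le0.01$ and $n\ge n_0(a)$.

* One deterministic method satisfies $e_k\le C_f\exp(-\frac1{20}\,ak\ln n/n)$ for every $f\in\mathcal F_a$ (Theorem 2.4).
* For every deterministic method there is one $f\in\mathcal F_a$ with $e_k\ge n^{-960}\exp(-10^6\,ak\ln n/n)$ for all $k$ (Theorem 3.5).

Thus the bound $t_k\ge a$ saves a factor of exact order $a\ln n$ over general convex minimization. The main tool is a nearly optimal approximation of the summing norm by a balanced norm that reveals only one new coordinate per evaluation.

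Several ingredients are borrowed. The algorithm combines the accelerated step of [12], a tolerance test as in [13], and a rank-one ellipsoid update of the kind used in [14]. Resisting oracles and nested hard instances go back to [7]. Iterated $\ell_p(\ell_q)$ norms are a known source of examples in Banach space theory; see [15], which builds on work of Bourgain.

## 1 Algorithms

Write $e(x)=f(x)-f^*$, $S_h=\{x:e(x)\le h\}$ and $\|v\|_B^2=v^{\mathrm T}Bv$. The algorithm keeps a matrix $B$ for which $S_h$ has diameter at most one. It attempts accelerated gradient steps in this metric. A failed attempt yields a thin slab containing $S_h$, which is used to update $B$.

**Algorithm 1.1** The parameters are $m=\lfloor n/\ln n\rfloor$, $\theta=2/m$ and $L=\frac4a(3+\frac{12}a)^{2/a}$.

**Step 1** Evaluate $f,\nabla f$ along a fixed dense sequence until the maximum of the tangent planes has bounded level sets. Let $\bar x$ be the first point. From this minorant compute $h,R>0$ with $e(\bar x)\le h/2$ and $\operatorname{diam}S_h\le R$. Set $B=R^{-2}I$.

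**Step 2** Start a round: set $x=z=\bar x$ and $\kappa=h/60$.

**Step 3** Set $w=(1-\theta)x+\theta z$ and $H=f(w)-f(\bar x)+h/2$. If $H>2h$, set $c=\nabla f(w)/(LH)$ and go to Step 5.

**Step 4** Compute
$$z^+=\arg\min\{\theta\nabla f(w)^{\mathrm T}u+\kappa\|u-z\|_B^2:\ \|u-\bar x\|_B\le1\},$$
$$s=\theta(z^+-z),\qquad y=\nabla f(w+s)-\nabla f(w),\qquad\tau=\theta+\|z^+-z\|_B^2.$$
If $s^{\mathrm T}y\le\kappa\tau$, *accept* the step: set $(x,z):=(w+s,z^+)$ and go to Step 6. Otherwise set $c=(\tau/5)^{1-a/2}y/(25Ls^{\mathrm T}y)$.

**Step 5** Make a *cut*: replace $z$ by its $\|\cdot\|_B$-projection on $\{u:|c^{\mathrm T}(u-\bar x)|\le1\}$, and then set $B:=(1-\frac1n)B+\frac1ncc^{\mathrm T}$.

**Step 6** If the round has $m$ accepted steps, set $\bar x:=x$, $h:=h/2$ and go to Step 2. If it has $n$ cuts, go to Step 2. Otherwise go to Step 3.

**Remark** After Step 1, each pass uses at most two evaluations. It takes $O(n^2)$ operations if $B^{-1}$ is updated together with $B$.

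## 2 Convergence analysis

**Assumption 2.1** $0<a\le1$, $f\in\mathcal F_a$, and $n$ exceeds a constant depending only on $a$.

For $\phi(r)=D_f(x+rv,x)$ we have $r\phi'(r)=D_f(x+rv,x)+D_f(x,x+rv)$. Therefore
$$\frac2{2-a}\le\frac{r\phi'(r)}{\phi(r)}\le\frac2a\qquad(r>0,\ v\ne0).\tag{2}$$
So $f$ grows superlinearly, has a unique minimizer $x^*$, and $\nabla f$ is onto. In Step 1 the origin eventually lies in the interior of the convex hull of the gradients, so that step terminates.

**Lemma 2.2** Let $w,u,v\in S_h$, $s\in R^n$, $y=\nabla f(w+s)-\nabla f(w)$ and $0<r\le1$. Then
$$|\nabla f(w)^{\mathrm T}(u-v)|\le Lh,\qquad r|y^{\mathrm T}(u-v)|\le Lh\,r^{2/(2-a)}+s^{\mathrm T}y.$$

**Proof** Assume $x^*=0$ and $f^*=0$. By (2), $f(tx)\le t^{2/a}f(x)$ for $t\ge1$. Put $\psi(t)=f(tx)$, $K=(2-a)/a$ and $R=K+1$. Convexity gives
$$R\psi(-1)\le D_\psi(R,-1)\le KD_\psi(-1,R)\le K\psi(-1)+K\psi(2R+1).$$
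Hence $f(-x)\le K(2R+1)^{2/a}f(x)$. For $d=u-v$ we obtain
$$f(w+d)\le\tfrac13[f(3w)+f(3u)+f(-3v)]\le Lh/2,$$
and the same holds for $-d$. Thus $|\nabla f(w)^{\mathrm T}d|\le Lh/2$ and $D_f(w\pm d,w)\le Lh$. Finally,
$$0\le D_f(w\pm rd,w+s)=D_f(w\pm rd,w)+D_f(w,w+s)\mp ry^{\mathrm T}d.$$
The first term on the right is at most $Lh\,r^{2/(2-a)}$ by (2), and the second is at most $s^{\mathrm T}y$. ∎

**Lemma 2.3** Under Assumption 2.1, the algorithm maintains $e(\bar x)\le h/2$ and $\operatorname{diam}_BS_h\le1$. Every cut multiplies $\det B$ by at least $n^{a/2}$.

**Proof** We add two statements to the induction. After $i$ accepted steps and $l$ cuts in a round,
$$\|z-\bar x\|_B\le1,\qquad\Phi:=e(x)+\kappa\|z-x^*\|_B^2\le(1-\theta)^i\frac h2+5\kappa+\frac{4\kappa l}n.\tag{3}$$
Both hold at the start of a round. They imply $x\in S_h$, $\|z-x^*\|_B\le2$ and $\theta\le\tau\le5$.

*Accepted steps.* The point $x^*$ is feasible in Step 4, so
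$$\theta\nabla f(w)^{\mathrm T}(z^+-x^*)\le\kappa\left(\|z-x^*\|_B^2-\|z^+-x^*\|_B^2-\|z^+-z\|_B^2\right).$$
Since $w+s=(1-\theta)x+\theta z^+$, convexity gives
$$e(w+s)\le e(w)+\nabla f(w)^{\mathrm T}s+s^{\mathrm T}y\le(1-\theta)e(x)+\theta\nabla f(w)^{\mathrm T}(z^+-x^*)+\kappa\tau.$$
Hence $\Phi^+\le(1-\theta)\Phi+5\theta\kappa$, and (3) persists.

*Cuts.* We claim that
$$|c^{\mathrm T}(u-v)|\le1\quad(u,v\in S_h),\qquad\|c\|_{B^{-1}}\ge\frac{\theta^{-(1+a)/2}}{125L}.\tag{4}$$
In Step 3 we have $H-h/2\le e(w)\le H$, so the first inequality is Lemma 2.2 at level $H$. Also $\nabla f(w)^{\mathrm T}(w-x)\ge e(w)-e(x)\ge H/4$ and $\|w-x\|_B\le2\theta$. Thus $\|c\|_{B^{-1}}\ge1/(8L\theta)$.

In Step 4 we have $w\in S_{2h}$. With $r=(\tau/5)^{1-a/2}$, Lemma 2.2 gives
$$r|y^{\mathrm T}(u-v)|\le24L\kappa\tau+s^{\mathrm T}y\le25Ls^{\mathrm T}y.$$
Moreover $c^{\mathrm T}s=r/(25L)$, $\|s\|_B\le\theta\sqrt\tau$ and $\tau\ge\theta$. This proves (4).

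The slab in Step 5 contains $\bar x$ and $x^*$, so the projection does not increase the distance to either point. By (4), the update of $B$ preserves $\operatorname{diam}_BS_h\le1$ and $\|z-\bar x\|_B\le1$. It increases $\Phi$ by at most $4\kappa/n$. For large $n$ the determinant is multiplied by
$$\left(1-\tfrac1n\right)^{n-1}\left(1-\tfrac1n+\tfrac1n\|c\|_{B^{-1}}^2\right)\ge\frac{(m/2)^{1+a}}{3n(125L)^2}\ge n^{a/2}.$$

After $m$ accepted steps, (3) gives $e(x)\le\exp(-2)h/2+9\kappa<h/4$. So the invariants survive the halving of $h$. ∎

**Theorem 2.4** Under Assumption 2.1, Algorithm 1.1 satisfies
$$e_k\le C_f\exp\left(-\frac{a\ln n}{20n}\,k\right),$$
where $C_f$ does not depend on $k$.

**Proof** Suppose that after $k$ evaluations the initial value $h_0$ has been halved $j$ times and $l$ cuts have been made. By convexity, $\operatorname{vol}S_h\ge2^{-jn}\operatorname{vol}S_{h_0}$. Since $S_h$ lies in a unit $B$-ball, $\ln\det B\le jn\ln4+O(1)$, where $O(1)$ is independent of $k$. Lemma 2.3 gives
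$$l\le\frac{2jn\ln4}{a\ln n}+O(1).$$
There have been at most $j+1+l/n$ rounds, hence at most $m(j+1)+l$ accepted steps. Therefore
$$k\le2mj+4l+O(1)\le\frac{20n}{a\ln n}\,j\ln2+O(1).$$
The result follows from $e_k\le2^{-j}h_0$. ∎

## 3 Worst-case examples

Fix $0<a\le0.01$ and put
$$J=\Big\lfloor\frac1{100a}\Big\rfloor,\quad q=90J,\quad p=\frac q{q-1},\quad b=\lfloor(n/4)^{1/q}\rfloor,\quad T=b^q.$$
Every strictly convex $2q$-balanced function belongs to $\mathcal F_a$. In this section $C,c>0$ depend only on $q$, and $n$ is large in terms of $q$. In particular $n/5\le T\le n/4$. The symbol $o(1)$ refers to $n\to\infty$ with $q$ fixed. We write $|\cdot|$ for the Euclidean norm. Inequalities for Hessians of functions with locally Lipschitz gradients hold almost everywhere.

Sums and affine substitutions preserve $K$-balance. We also use the following perturbation rule:
$$\pm\nabla^2\varphi\preceq\eta\nabla^2\phi,\quad\phi\ K\text{-balanced},\quad\eta<1\quad\Longrightarrow\quad\phi+\varphi\ \text{ is }\ K\tfrac{1+\eta}{1-\eta}\text{-balanced}.\tag{5}$$
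Indeed, $\eta\phi\pm\varphi$ is convex, so $|D_\varphi|\le\eta D_\phi$.

A seminorm $H$ is called a *$K$-seminorm* if it is differentiable where it is positive and $H^q$ is $K$-balanced.

**Lemma 3.1** (i) Euclidean seminorms are $(2q-1)$-seminorms. (ii) In the definition, $H^q$ may be replaced by $H^p$. (iii) If $H_1,H_2$ are $K$-seminorms, so are $\|(H_1,H_2)\|_p$ and $\|(H_1,H_2)\|_q$.

**Proof** (i) The function $|x|^q$ is a multiple of the average of $|\omega^{\mathrm T}x|^q$ over the sphere, so it suffices to treat $|t|^q$. We must show that the barycenter of the density $|t|^{q-2}$ on $[u,v]$ is at distance at least $(v-u)/(2q)$ from both ends.

We may assume $|u|\le v=1$. Then the barycenter is not to the left of the midpoint. If $u\le0$, its distance from $1$ is at least that for $[0,1]$, which is $1/q$. If $u>0$, the distance is at least that for the density $(t-u)^{q-2}$, which is $(1-u)/q$, because $t/(t-u)$ decreases.

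(ii) For $H(x)=H(y)=1$ and $s,t>0$,
$$\tfrac1pD_{H^p}(t^{1/p}y,s^{1/p}x)=\tfrac tp+\tfrac sq-t^{1/p}s^{1/q}\nabla H(x)^{\mathrm T}y=\tfrac1qD_{H^q}(s^{1/q}y,t^{1/q}x).$$
Exchanging $(x,s)$ with $(y,t)$ gives the same identity for the reversed pairs. Points with $H=0$ are handled by continuity.

(iii) This follows from (ii) by taking sums. ∎

Fix $\chi:[0,\infty]\to[0,1]$, the square of a smooth function, with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty]$. Put
$$\Lambda=b^{5/q},\qquad\varepsilon=\tfrac12b^{-1/q},\qquad\eta=b^{-3/2}.$$
The next lemma switches a term off exactly, with almost no loss of balance.

**Lemma 3.2** Let $N,M$ be $K$-seminorms with $2q-1\le K\le2q$, and let $\ell$ be a linear form with $|\ell|\le N$. Define
$$W=\|(\Lambda N,\varepsilon M)\|_p,\qquad Z=\|(M,\ell)\|_p,\qquad\Psi^q=W^q+\chi(M/N)Z^q,$$
with $\chi=1$ where $N=0$. Then $\Psi=\Psi(N,M,\ell)$ is a $K\frac{1+\eta}{1-\eta}$-seminorm, and $\Psi\ge Z$.

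**Proof** Put $g=Z^q$ and $\rho=(1-\chi)g$. Where $M<2N$ we have $Z\le3N\le W$, which proves $\Psi\ge Z$. There we also have
$$\rho(x)\le CN(x)^q,\qquad|\nabla\rho(x)^{\mathrm T}v|\le CN(x)^{q-1}(N(v)+M(v)).\tag{6}$$
So $\rho$ is $C^1$, and it vanishes with its gradient on $\{M\ge2N\}$. Likewise $\chi g$ vanishes with its gradient on $\{M\le N\}$.

We claim that for each pair $x,y$ there is $\lambda\in[0,1]$ such that, for both orders of the pair,
$$|D_{\chi g}-\lambda D_g|\le\eta\,(D_{W^q}+\lambda D_g).\tag{7}$$
Since $W^q$ and $g$ are $K$-balanced, (7) shows that $\Psi^q$ is convex and has the stated balance. It is also even and $q$-homogeneous, so the lemma follows.

If both points lie in $\{M\ge2N\}$, take $\lambda=1$. If both lie in $\{M\le N\}$, take $\lambda=0$. Otherwise label them so that $M(x)<2N(x)$. If $y$ also has this property, require $N(y)\le N(x)$. Scale so that $N(x)=1$, and put
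$$d=D_{N^p}(y,x)+D_{M^p}(y,x),\qquad\delta=|N(y)-1|+|M(y)-M(x)|.$$
Each term of $d$ dominates the corresponding Bregman distance of the scalar function $t^p$. Hence $d\ge c\min(\delta^2,\delta)$. By convexity of $t^{q/p}$,
$$D_{W^q}(y,x)\ge W(x)^{q-p}D_{W^p}(y,x)\ge\Lambda^{q-p}\varepsilon^pd\ge b^4d.$$
So $D_{W^q}\ge b^4d/K$ in both orders. It therefore suffices to bound the left side of (7) by $\eta\lambda D_g+Cd/\eta$.

If $\delta\ge1/10$, take $\lambda=1$. By (6) and the labelling, $|D_\rho|\le C(1+N(y)+M(y))\le Cd$ in both orders.

If $\delta<1/10$, take $\lambda=\chi(M(x))$. Since $M>N$ at one of the points, $N$ and $M$ lie in $[0.8,2.1]$ at both. On this box $\chi$ is a smooth function of $(N^p,M^p)$, so $|D_\chi|\le Cd$ in both orders. Let $\Delta$ denote the difference between the values at the two points. As $\chi$ is a square and $0.8\le Z\le4$ at both points,
$$|\Delta\chi|\le C(\sqrt{\lambda d}+d),\qquad c|\Delta g|^2\le D_g\le C.$$
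The product rule reads
$$D_{\chi g}(v,u)=\chi(u)D_g(v,u)+\Delta\chi\,\Delta g+g(u)D_\chi(v,u).$$
In either order it gives
$$|D_{\chi g}-\lambda D_g|\le C(\sqrt{\lambda d}+d)\sqrt{D_g}+Cd\le\eta\lambda D_g+Cd/\eta.\qquad∎$$

For $w\in R^T$ let $\|w\|_\Sigma=\max_{i\le j}|w_i+\dots+w_j|$ be the summing norm. A norm $G$ is *monotone* if deleting the coordinates after any index $k$ does not increase it. For a differentiable norm this is equivalent to
$$w_i=0\ \text{ for all } i>k\quad\Longrightarrow\quad\partial_iG^q(w)=0\ \text{ for all } i>k.\tag{8}$$

**Lemma 3.3** There is a monotone norm $G$ on $R^T$ that is a $(2q-1+o(1))$-seminorm and satisfies
$$\Big|\sum_iw_i\Big|\le G(w)\le b^9\|w\|_\Sigma.$$
Moreover $G\le2n|\cdot|$, the gradient of $G^q$ is locally Lipschitz, and $\nabla^2G^q\preceq Cn^2G^{q-2}I$.

**Proof** We build monotone norms $N_l$ on $R^{b^l}$ with $|\sum w_i|\le N_l\le A_l\|w\|_\Sigma$, starting from $N_0=|w|$ and $A_0=1$. Split $w\in R^{b^{l+1}}$ into $b$ consecutive blocks $w^{(j)}$, with coordinate sums $\ell_j$. Define
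$$M_b=N_l(w^{(b)}),\qquad M_j=\Psi(N_l(w^{(j)}),M_{j+1},\ell_j),\qquad N_{l+1}=b^{1/q}M_1.$$
Up to $l=q$, the balance constant is at most $(2q-1)(\frac{1+\eta}{1-\eta})^{qb}=2q-1+o(1)$.

Each $M_j$ is monotone on its blocks. Indeed, if block $j$ is nonzero and all later blocks vanish, then $\Psi=W$ nearby, and $W$ satisfies (8). If a later block is nonzero, the indices in (8) enter only through $M_{j+1}$.

Since $\Psi\ge Z$, we have $M_1\ge\|(\ell_1,\dots,\ell_b)\|_p\ge b^{-1/q}|\sum w_i|$.

For the upper bound let $\|w\|_\Sigma\le1$ and $X=2\Lambda A_l$. Then $W^q\le X^q+M_{j+1}^q/b$ and $Z\le M_{j+1}+1$. Minkowski's inequality gives
$$M_j\le1+\left[X^q+(1+1/b)M_{j+1}^q\right]^{1/q}.$$
By induction, $M_{b-i}\le(1+1/b)^{i/q}\big(i+(i+1)^{1/q}X\big)$. So we may take $A_{l+1}=2b^{1+1/q}+4b^{7/q}A_l$, and then $A_q\le Cb^{8+1/q}\le b^9/2$. In particular $N_q\le n|\cdot|$.

It remains to smooth $N_q$. Put $\psi(v)=(n|v|)^q$ and
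$$\phi(w)=\min_{u+v=w}[N_q(u)^q+\psi(v)],\qquad G=2\phi^{1/q}.$$
Then $N_q\le G\le2N_q$. The norm $G$ is monotone because $N_q$ and $|\cdot|$ are. At an optimal splitting, $\nabla\phi(w)=\nabla N_q^q(u)=\nabla\psi(v)$. Hence $D_\phi(w',w)=D_{N_q^q}(u',u)+D_\psi(v',v)$, and the balance is preserved. Finally $0\le D_\phi(w+d,w)\le D_\psi(v+d,v)$ and $n|v|\le G(w)$, which give the regularity statements. ∎

The norm $G$ will force $T$ evaluations while the error falls only by a factor $n^{O(1/J)}$. We now place $J$ such obstacles in the same space, in nearly orthogonal positions. Put $P=n^{24}$ and $\langle x\rangle=(1+|x|^2)^{1/2}$.

**Lemma 3.4** For every deterministic first-order method there is a $(2q-1+o(1))$-balanced function $g$ on $R^n$, with locally Lipschitz gradient, such that
$$\frac{\langle x\rangle^p}P\le g\le P\langle x\rangle^p,\qquad|\nabla g|\le P\langle x\rangle^{p-1},\qquad\frac{\langle x\rangle^{p-2}}PI\preceq\nabla^2g\preceq P\langle x\rangle^{p-2}I,\tag{9}$$
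and $g\ge\min g+1/P$ at the first $JT$ points evaluated by the method.

**Proof** *Construction.* Let $\sigma=n^{1/J}$, so that $\sigma^q=n^{90}$ and $b^9\le\sigma^{1/10}$. Put
$$r_j=\sigma^{-4j},\qquad\lambda_j=\sigma^{-6j},\qquad\beta_j=\sigma\lambda_jr_j.$$
For each $j=0,\dots,J-1$ let $u_{j,1},\dots,u_{j,T}$ be orthonormal vectors, to be chosen later. Set $z_0=0$ and $z_{j+1}=z_j+r_j\sum_iu_{j,i}$. Then $|z_l-z_j|\le r_j\sqrt n$ for $l\ge j$.

For $(x,t)\in R^{n+1}$ put $\xi_0=r_jt$ and $\xi_i=u_{j,i}^{\mathrm T}(x-tz_j)$, and define
$$G_j=G(\xi_0-\xi_1,\dots,\xi_{T-1}-\xi_T),\qquad E_j=\Big(\frac{|x-tz_j|^2}n+r_j^2t^2\Big)^{1/2},\qquad W_j=\lambda_j\|(\sigma^3G_j,E_j)\|_q.$$
Starting from $F_J=0$, let
$$Z_j=\|(\beta_jt,F_{j+1})\|_p,\qquad F_j^q=W_j^q+\chi(\sigma Z_j/W_j)Z_j^q.\tag{10}$$
Let $\hat F_j$ be given by the same recursion with $\chi\equiv1$. By Lemma 3.1, $\hat F_0^p$ is $(2q-1+o(1))$-balanced. From now on $t=1$, and
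$$g=F_0^p+n^{-13}\langle x\rangle^p.$$

*Regularity.* We have $E_j\ge\langle x\rangle/(3n^{4.5})$ and $\sigma\le n$. So Lemma 3.3 gives
$$|\nabla\ln W_j|\le\frac{n^9}{\langle x\rangle},\qquad\|\nabla^2\ln W_j\|\le\frac{n^{18}}{\langle x\rangle^2},\qquad F_0^p\le\hat F_0^p\le n^5\langle x\rangle^p.$$
In logarithmic variables, both operations in (10) have derivatives of orders one to three bounded by $C$. Replacing $\chi$ by $1$ changes the second operation only where $Z_j/W_j\le2/\sigma$, and by at most $C\sigma^{-q}$ in the $C^3$ norm.

There are at most $2J$ operations. Hence, as functions of $(\ln W_j)_j$, both $\ln F_0$ and $\ln\hat F_0$ have bounded first and second derivatives, and they differ by at most $Cn^{-90}$ in $C^2$. Consequently
$$|\nabla F_0^p|\le Cn^{14}\langle x\rangle^{p-1},\quad\|\nabla^2F_0^p\|\le Cn^{23}\langle x\rangle^{p-2},\quad\|\nabla^2(F_0^p-\hat F_0^p)\|\le Cn^{-67}\langle x\rangle^{p-2}.$$
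The function $\langle x\rangle^p$ is $(2q-1)$-balanced, with Hessian at least $(p-1)\langle x\rangle^{p-2}I$. This proves (9), and (5) gives the balance of $g$. Both hold for every choice of the vectors.

*Choice of the vectors.* Divide the first $JT$ evaluations into $J$ phases of length $T$. Let $x_{j,i}$ be point $i$ of phase $j$. After seeing it, draw $u_{j,i}$ uniformly from the unit sphere of the subspace orthogonal to
$$x_{j,1}-z_j,\ \dots,\ x_{j,i}-z_j,\qquad u_{j,1},\ \dots,\ u_{j,i-1}.$$
This subspace has dimension at least $n/2$.

Answer with the value and gradient of the function obtained from $g$ by replacing $F_j$ with $W_j$. At $x_{j,i}$ we will have $\xi_i=\dots=\xi_T=0$. So by (8) the answer involves only vectors already drawn. Also $G_j(x_{j,i})\ge|\xi_0-\xi_T|=r_j$.

Conditionally on the past, each new vector satisfies $\mathbb E\exp(u^{\mathrm T}v)\le\exp(|v|^2/n)$ for every $v$ already determined. Apply Chernoff's inequality and a union bound over $O(n^2)$ events. With positive probability, for all $j<l$ and all $i,k$,
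$$|u_{l,k}^{\mathrm T}(x_{j,i}-z_l)|\le\frac{\ln n}{\sqrt n}|x_{j,i}-z_l|,\qquad\Big|u_{j,i}^{\mathrm T}\sum_{k'}u_{l,k'}\Big|\le\ln n.\tag{11}$$
Fix such an outcome.

*The answers are those of $g$.* Consider a point of phase $j$, and let $l>j$. Then $E_l\le3E_j$. By (11), $G_l\le2b^9E_l\ln n$, so $W_l\le\lambda_l\sigma^4E_j$. Since $W_j\ge\max(\sigma^2\beta_j,\lambda_jE_j)$,
$$Z_j\le\sum_{l\ge j}\beta_l+\sum_{l>j}W_l\le2\beta_j+2\sigma^{-2}\lambda_jE_j\le4\sigma^{-2}W_j.$$
Thus $F_j=W_j$ near the point, as required.

*The gap.* We always have $F_i\ge Z_i$, since $\chi<1$ implies $W_i\ge Z_i$. So at a point of phase $j$,
$$F_0^p\ge\sum_{i<j}\beta_i^p+(\sigma^2\beta_j)^p\ge\sum_{i<J}\beta_i^p+\beta_j^p\ge\sum_{i<J}\beta_i^p+n^{-11}.$$

At $x=z_J$, (11) gives $|\xi_i-r_j|\le2r_{j+1}\ln n$ for the coordinates of $G_j$. Hence $G_j\le\sigma r_{j+1}$ and $W_j\le3\lambda_jr_j\le3Z_j/\sigma$ for every $j$. Therefore
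$$g(z_J)\le\big(1+(3/\sigma)^q\big)^J\sum_{i<J}\beta_i^p+n^{-12}\le\sum_{i<J}\beta_i^p+2n^{-12}.$$
The difference of the two bounds exceeds $1/P$. ∎

We now repeat this construction on smaller and smaller balls.

**Theorem 3.5** Let $0<a\le0.01$ and $n\ge n_0(a)$. For every deterministic first-order method there is $f\in\mathcal F_a$ such that
$$e_k\ge n^{-960}\exp\left(-10^6\,\frac{a\ln n}n\,k\right)\qquad\text{for all }k\ge1.$$

**Proof** Put $\omega_j=P^{-9j}$, $R_j=P^{-20j}$ and $\rho_j=P^{-4}R_{j-1}$. We construct $f_0,f_1,\dots$, where stage $j$ accounts for $JT$ evaluations.

Let $y_0=0$. For $j\ge1$ let $y_j$ be the minimizer of $f_{j-1}$, and let $\mathcal B_j$ be the closed ball of radius $\rho_j$ about $y_j$. Define
$$g_j(x)=\omega_jR_j^p\,g^{(j)}\Big(\frac{x-y_j}{R_j}\Big),\qquad f_0=g_0,\qquad f_j=f_{j-1}+\zeta_jg_j,$$
where $\zeta_j(x)=1-\chi(2|x-y_j|/\rho_j)$. Answers for $f_j$ can be computed from answers for $g^{(j)}$. So the continuation of the method after $jJT$ evaluations is a deterministic method for $g^{(j)}$, and we choose $g^{(j)}$ by Lemma 3.4.

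We prove by induction that:

(A) $f_j$ is $2q$-balanced and $\frac12\sum_{i\le j}\nabla^2g_i\preceq\nabla^2f_j\preceq2\sum_{i\le j}\nabla^2g_i$;

(B) $|y_{j+1}-y_j|\le2P^2R_j$, and $\mathcal B_{j+1}$ contains no point of stage $j$.

*Proof of (A).* Put $d_i=(R_i^2+|x-y_i|^2)^{1/2}$ and $\varphi_i=(\zeta_i-1)g_i$ for $1\le i\le j$. The function $\varphi_i$ vanishes for $|x-y_i|\le\rho_i/2$. Elsewhere $d_{i-1}\le7P^6d_i$, by (B) for $i-1$. So (9) gives
$$\pm\nabla^2\varphi_i\preceq CP\omega_id_i^{p-2}I\preceq CP^{-2}\omega_{i-1}d_{i-1}^{p-2}I\preceq\frac CP\nabla^2g_{i-1}.$$
Sum over $i$ and apply (5) once to $f_j=\sum g_i+\sum\varphi_i$. The loss is $1+o(1)$ uniformly in $j$, which proves (A).

*Proof of (B).* Use the variable $\xi=(x-y_j)/R_j$. For $|\xi|\le3P^2$,
$$f_j=\text{const}+\omega_jR_j^p\,[g^{(j)}(\xi)+v(\xi)].$$
Here $v=0$ if $j=0$, and otherwise $v$ is the rescaled function $f_{j-1}-\min f_{j-1}$. By (A) and (9), $\nabla^2f_{j-1}\preceq4P\omega_{j-1}R_{j-1}^{p-2}I$. Hence
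$$0\le v(\xi)\le2P^{10-20(2-p)}|\xi|^2\le P^{-8}|\xi|^2.$$

By (9), $g^{(j)}(0)\le P$ and $g^{(j)}(\xi)\ge|\xi|/P$. So the minimizer of $g^{(j)}$ lies in $|\xi|\le P^2$, and the minimizer $\xi^*$ of the convex function $f_j$ lies in $|\xi|\le2P^2$. Comparing these two points gives $g^{(j)}(\xi^*)\le\min g^{(j)}+P^{-4}$.

On $|\xi|\le3P^2$ the function $g^{(j)}$ is $P^2$-Lipschitz. So $g^{(j)}<\min g^{(j)}+1/P$ within distance $P^{-4}$ of $\xi^*$. Lemma 3.4 now gives (B).

*The limit.* By (B), $\mathcal B_{j+1}$ lies in the concentric half of $\mathcal B_j$. Since $|\nabla(\zeta_jg_j)|\le CP\omega_j$, the functions $f_j$ converge with their gradients to a $C^1$ function $f$. By (A), $f$ is $2q$-balanced and $f-g_0/2$ is convex. Thus $f\in\mathcal F_a$. Its minimizer is $x^*=\lim y_j$, which lies in the concentric half of every $\mathcal B_j$.

The first $jJT$ points lie outside $\mathcal B_j$, where $f=f_{j-1}$. So they are the points produced by the method on $f$. On $\mathcal B_j$ we have $\nabla^2g_0\succeq P^{-4}I$. Integrating along the segment from $x^*$ to any of these points yields
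$$e_{jJT}\ge\tfrac1{16}P^{-4}\rho_j^2\ge P^{-40j}=n^{-960j}.$$
Finally take $j=\lceil k/(JT)\rceil$ and use $JT\ge n/(1000a)$. ∎

## 4 Conclusion

For $0<a\le0.01$ and $n\ge n_0(a)$, deterministic minimization over $\mathcal F_a$ asymptotically costs $\Theta(n/(a\ln n))$ evaluations per digit. So the bound on the weights in [1] is by itself enough for a linear rate that beats general cutting plane methods in high dimension. No deterministic choice of weights, memory or line search can improve this order.

The constants have not been optimized, and $n_0(a)$ is very large. The hard function is $C^1$ but has no bounded Hessian near its minimizer, so it does not conflict with the theorem of [1]. We have not determined whether a limited memory algorithm can attain the optimal rate, or whether randomization can improve it.
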